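# A SPLIT DECOMPOSITION THEOREM FOR THE APPROXIMATE SOLVABILITY OF WEAKLY COUPLED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine all bounded linear couplings of finitely many Hilbert spaces for which the weakly coupled variational inequality has approximate solutions, of every accuracy, for all closed convex costs with bounded domains. Nothing is assumed about monotonicity, symmetry, compactness, rank or dimension. The coupling is separated into irreducible components, and these are split along the cuts that have rank one in both directions. Approximate solutions always exist if and only if each resulting piece either is weighted monotone up to triangular and compact terms, or has a signed potential satisfying a one-sided convexity condition. For exactly these couplings, the number of proximal evaluations needed is bounded in terms of the coupling, the accuracy and the size of the domains.

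**Key words:** *weakly coupled variational inequality, Nash equilibrium, Hilbert space, split decomposition, generating function, principal minors*

**Mathematics Subject Classification:** *49J40, 47J20, 91A10, 65K15*

## 1 Introduction

Let $H_1,\dots,H_N$ be nonzero real Hilbert spaces of any dimensions, and let $M=(M_{ij})$ be a bounded linear operator on $H=H_1\times\dots\times H_N$. We call $M$ a *coupling* and its indices *players*. A *cost* is a proper, lower semicontinuous, convex function with bounded domain. Given costs $f_i$ on $H_i$, put $f(x)=\sum_i f_i(x_i)$. We study the weakly coupled variational inequality (VI)

$$f(x)-f(x^*)+\langle x-x^*,Mx^*\rangle\ge 0,\quad \forall x\in H, \tag{1.1}$$

that is, $0\in\partial f(x^*)+Mx^*$. If each $M_{ii}$ is self-adjoint and positive semidefinite, (1.1) describes the Nash equilibria of the game in which player $i$ solves

$$\min_{x_i}\ f_i(x_i)+\tfrac12\langle x_i,M_{ii}x_i\rangle+\sum_{j\ne i}\langle x_i,M_{ij}x_j\rangle. \tag{1.2}$$

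A point $x$ is an *$\varepsilon$-solution* if $\|u+Mx\|\le\varepsilon$ for some $u\in\partial f(x)$. We say that $M$ is *solvable* if $\varepsilon$-solutions exist for all costs and all $\varepsilon>0$.

Xu and Han [23] proposed a proximal alternating direction method for monotone weakly coupled VIs with two finite-dimensional blocks. They asked which conditions on the coupling allow the underlying game to be solved, what happens in Hilbert spaces, and how to treat three or more blocks. We take up these questions together for linear couplings. In infinite dimensions the first difficulty is existence: a Lipschitz self-map of a ball need not have even approximate fixed points [15].

The known conditions are sufficient ones. Splitting methods usually assume a convex potential [2, 9] or monotonicity [7, 19], which may be weighted as in Rosen [18]. Potential games [17] can be treated by minimization, and some indefinite potentials by minimax theorems [22]. In finite dimensions, teams playing against independent adversaries are studied in [13], and general two-team and min-max problems have recently been shown to be hard [1, 5, 6]. These results do not decide whether a given operator is solvable.

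We give a test that decides this for every bounded $M$ (Theorem 6.1). Besides triangular composition, solvability has exactly three sources:

1. weighted monotonicity up to compact operators;
2. a signed potential, in which a nonconvex minimizing team may face a nonconcave maximizing team if their link is compact;
3. joining two solvable systems by a link that carries one real number in each direction.

The third source produces solvable irreducible games that have no potential and are not monotone, even up to weights and compact operators. We also prove that every solvable coupling admits a bound on the number of proximal evaluations that is uniform over costs with domains in a given ball. This bound is not quantitative.

Several ideas are borrowed. The decomposition is an operator analogue of Cunningham's [10], and response sets are passed along trees in [14]. Lemma 3.3 adapts ideas of Viterbo [21] and Tamarkin [20], and Lemma 3.4 is Chaperon's construction [8]. Lemma 4.1 follows the path construction of [12]. Lemma 4.2 develops the device of [5, 6], in which a regularization coefficient is swept through zero in front of a hard fixed point problem. The separation argument in Lemma 5.3 goes back to [3], and the algebraic step rests on a theorem of Loewy [16].

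Section 2 describes the test, and Section 3 proves the existence results. Section 4 constructs two unsolvable couplings, and Section 5 reduces every failure of the test to one of them. Section 6 contains the main theorem and examples, and Section 7 concludes.

For sets of players $X,Y$ we write $H_X$ and $M_{XY}$ for the corresponding subspace and block. For real weights $d_i$ we put $D=\operatorname{diag}(d_iI)$. The class $C_b^\infty$ consists of the smooth maps that are bounded together with each derivative. Standard facts on monotone operators are taken from [4].

## 2 The Test

The *digraph* of $M$ has an arc $i\to j$ when $M_{ij}\neq0$. The *essential digraph* keeps the arcs for which $M_{ij}$ is not compact. Their strongly connected components are called the *components* and the *essential components* of $M$. A coupling with only one component is *irreducible*.

An operator $A$ is *essentially monotone* if it is the sum of a monotone and a compact linear operator. Equivalently, $\liminf\langle x^n,Ax^n\rangle\ge0$ for every weakly null sequence.

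**Type I.** For every essential component $E$ there are weights $d_i>0$ such that $(d_iM_{ij})_{i,j\in E}$ is essentially monotone.

**Type II.** There are nonzero real weights such that $DM$ is self-adjoint and, for every essential component $E$, at least one of the operators

$$(|d_i|M_{ij})_{i,j\in E^+},\qquad(|d_i|M_{ij})_{i,j\in E^-} \tag{2.1}$$

is essentially monotone. Here $E^\pm=\{i\in E:\pm d_i>0\}$, and the condition holds if one of these sets is empty.

A *scalar cut* of an irreducible coupling is a partition $(X,Y)$ of the players such that $\dim H_X\ge2$, $\dim H_Y\ge2$, and both $M_{XY}$ and $M_{YX}$ have rank one. Write

$$M_{XY}x_Y=\langle b',x_Y\rangle a,\qquad M_{YX}x_X=\langle a',x_X\rangle b.$$

The two *pieces* of the cut are obtained by replacing the opposite side by one new player with space $\mathbb R$:

$$M^X=\begin{pmatrix}M_{XX}&a\\ \langle a',\cdot\rangle&0\end{pmatrix},\qquad M^Y=\begin{pmatrix}M_{YY}&b\\ \langle b',\cdot\rangle&0\end{pmatrix}. \tag{2.2}$$

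**Splitting Test:**

**Step 1.** List the couplings $M_{XX}$, where $X$ runs through the components of $M$.

**Step 2.** If a coupling in the list has a scalar cut, replace it by the two pieces (2.2). Repeat until no scalar cut remains.

**Step 3.** Accept $M$ if every coupling in the list is of type I or type II. Otherwise reject it.

**Remark 1:** The pieces are irreducible, because their digraphs are contractions of a strongly connected digraph. Each piece has a smaller value of $\sum_i\min\{2,\dim H_i\}$ than the coupling it came from, so Step 2 terminates.

**Remark 2:** For the game (1.2), solvability is equivalent to the existence of $\varepsilon$-Nash equilibria for all costs and all $\varepsilon>0$. An $\varepsilon$-solution is an $O(\varepsilon)$-equilibrium because the domains are bounded. Conversely, the Brøndsted–Rockafellar theorem gives an $O(\sqrt\varepsilon)$-solution near every $\varepsilon$-equilibrium.

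**Remark 3:** A shared term $g(Ax)$, with $A$ bounded and $g$ convex and Lipschitz, amounts to one more player. Its primal-dual form is (1.1) with coupling $\begin{pmatrix}M&A^*\\-A&0\end{pmatrix}$ and additional cost $g^*$. This includes the exact penalty form of the shared linear constraint in [23].

## 3 Existence Properties

The new player in (2.2) stands for a whole subsystem, whose response need not be monotone. We therefore prove more than solvability.

A *crossing* is a set $\{(x(\tau),u(\tau)):\tau\in\mathbb R\}\subset\mathbb R^2$, where $x,u$ are continuous and $x(\tau)$ and $u(\tau)-\tau$ are bounded. We call $M$ *strongly solvable* if

$$\inf\{\|u+Mx\|:(x_i,u_i)\in T_i\text{ for all }i\}=0$$

whenever each $T_i$ is the graph of the subdifferential of a cost or, if $\dim H_i=1$, a crossing.

**Lemma 3.1.** *Every coupling of type I is strongly solvable.*

*Proof.* Write $M=M^0+K$ with $K$ compact. Here $M^0$ is block triangular with respect to the essential components, its diagonal blocks are monotone after positive weighting, and it vanishes in the rows and columns of the players with crossings.

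Fix $\varepsilon>0$. For $v\in H$ define $x(v)$ as follows. A player with a crossing takes $x_i=x_i(v_i)$. The other players solve

$$0\in\partial f_i(x_i)+\varepsilon x_i+(M^0x)_i+v_i .$$

This is a finite succession of strongly monotone inclusions, so $x(v)$ is unique, bounded and continuous in $v$.

Consider the map whose $i$th component is $v_i-u_i(v_i)-(Kx(v))_i$ for a player with a crossing and $(Kx(v))_i$ otherwise. It is continuous and has relatively compact range. By Schauder's theorem it has a fixed point, where the residual is at most $\varepsilon\|x(v)\|$. □

**Lemma 3.2.** *If both pieces of a scalar cut are strongly solvable, then so is $M$.*

*Proof.* Fix the relations $T_i$ and $\varepsilon\in(0,1)$. Let $U_\varepsilon$ be the set of $(s,t)\in\mathbb R^2$ for which there are $(x_i,u_i)\in T_i$, $i\in X$, with

$$\|u_X+M_{XX}x_X+sa\|<\varepsilon,\qquad|t-\langle a',x_X\rangle|<\varepsilon .$$

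Choose $C$ larger than $|\langle a',x_X\rangle|+1$ and $|\langle b',x_Y\rangle|+1$ on the domains of the relations.

Take any path in $[-C,C]^2$ from $t=-C$ to $t=C$, and prolong it by two vertical rays. The resulting pairs $(s,-t)$ form a crossing. Assign it to the new player of $M^X$. Strong solvability shows that the path meets $U_\varepsilon$.

Triangulate the square by a fine regular grid with edges of length at most $\eta$. Colour a vertex black if it is within $\eta$ of $U_\varepsilon$, and white otherwise. By the previous paragraph, no white path joins the bottom to the top. The Hex theorem [11] says that a black path then joins the left side to the right side. For small $\eta$ this path lies in $U_{2\varepsilon}$.

Prolong the black path by horizontal rays, and assign the crossing formed by its pairs $(t,-s)$ to the new player of $M^Y$. We obtain a point $(s,t)$ of the prolonged path and $(x_i,u_i)\in T_i$, $i\in Y$, with

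$$\|u_Y+M_{YY}x_Y+tb\|<\varepsilon,\qquad|s-\langle b',x_Y\rangle|<\varepsilon .$$

Then $|s|<C$, so $(s,t)\in U_{2\varepsilon}$. Combining the two sides gives a residual $O(\varepsilon)$ for $M$. □

For type II we need a critical point lemma. Its functional may have infinitely many positive and negative directions, and the gradients of its nonlinear terms need not be compact.

**Lemma 3.3.** *Let $Z_\pm$ be Hilbert spaces and $Q$ a nondegenerate quadratic form on $\mathbb R^k$. Let $\psi_\pm:Z_\pm\times\mathbb R^k\to\mathbb R$ have bounded Lipschitz gradients. Then*

$$\Phi(z_+,z_-,q)=\tfrac12\|z_+\|^2+\psi_+(z_+,q)-\tfrac12\|z_-\|^2+\psi_-(z_-,q)+Q(q)$$

*satisfies $\inf\|\nabla\Phi\|=0$.*

*Proof.* We may assume that $\psi_\pm$ are bounded. Indeed, normalize $\psi_\pm(0)=0$ and multiply by $\omega((z_\pm,q)/R)$, where $\omega$ is a cutoff equal to one near the origin. The gradients of the products are bounded independently of $R$. So the points with $\|\nabla\Phi\|\le1$ stay in a fixed ball, on which nothing has changed when $R$ is large.

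Suppose that $\|\nabla\Phi\|\ge3\delta>0$ everywhere. Since the gradients are Lipschitz, the sets

$$R_+=\{(q,\nabla_q\psi_+(z,q)):\|z+\nabla_z\psi_+(z,q)\|\le\delta\},$$

$$R_-=\{(q,-\nabla Q(q)-\nabla_q\psi_-(z,q)):\|z-\nabla_z\psi_-(z,q)\|\le\delta\}$$

are at positive distance in $\mathbb R^{2k}$. Choose $\eta>0$ and $h\in C_b^\infty(\mathbb R^{2k})$ with $h=0$ within $\eta$ of $R_+$ and $h=1$ within $\eta$ of $R_-$. Fix $\tau>0$ with $\tau\sup\|\nabla h\|<\eta$. For an integer $n$, define on $\mathcal E=(\mathbb R^k)^{2n+1}$

$$S(q_0,\dots,q_n,p_1,\dots,p_n)=Q(q_n)+\sum_{j=1}^n\big(\langle p_j,q_j-q_{j-1}\rangle+\tau h(q_j,p_j)\big),$$

and put

$$S_+=S+\tfrac12\|z_+\|^2+\psi_+(z_+,q_0),\qquad S_-=S-\tfrac12\|z_-\|^2+\psi_-(z_-,q_n).$$

Along a sequence with $\nabla S_+\to0$ or $\nabla S_-\to0$ we have

$$\begin{aligned}q_j-q_{j-1}&=-\tau\nabla_ph(q_j,p_j)+o(1)&&(1\le j\le n),\\ p_{j+1}-p_j&=\tau\nabla_qh(q_j,p_j)+o(1)&&(1\le j<n).\end{aligned} \tag{3.1}$$

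For $S_+$ we also have $p_1=\nabla_q\psi_+(z_+,q_0)+o(1)$, so $(q_0,p_1)$ is within $o(1)$ of $R_+$. By (3.1), $(q_1,p_1)$ is eventually within $\eta$ of $R_+$, where $\nabla h=0$. Repeating the argument, we find that every $(q_j,p_j)$ equals $(q_0,p_1)+o(1)$. The equation for $q_n$ gives $\nabla Q(q_n)=-p_1+o(1)$. Thus $p_j$, $q_j$ and $z_+$ are eventually bounded by a constant independent of $n$, and

$$\limsup|S_+|\le C \tag{3.2}$$

with $C$ independent of $n$.

For $S_-$, the equation for $q_n$ places $(q_n,p_n)$ within $\eta$ of $R_-$. There $\nabla h=0$, so this point is in fact within $o(1)$ of $R_-$. Using (3.1) backwards, every $(q_j,p_j)$ equals $(q_n,p_n)+o(1)$. Now $p_1=o(1)$, which again bounds $q_n$. Hence

$$\limsup|S_--n\tau|\le C. \tag{3.3}$$

The function $S$ is a bounded perturbation of a nondegenerate quadratic form. Let $\mathcal E_\pm$ be the positive and negative spectral subspaces of that form. Let $\mathcal G_\pm$ consist of the continuous maps $\mathcal E_\pm\to\mathcal E$ that equal the inclusion outside a bounded set, and put

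$$\overline c=\inf_{g\in\mathcal G_-}\sup S\circ g,\qquad\underline c=\sup_{g\in\mathcal G_+}\inf S\circ g .$$

For $g_\pm\in\mathcal G_\pm$, the map $(v_+,v_-)\mapsto g_+(v_+)-g_-(v_-)$ is a bounded perturbation of a linear isomorphism. It has a zero by Brouwer's theorem. Therefore $\underline c\le\overline c$, and both numbers are finite.

Define the same inf-sup value for $S_+$, using maps $\mathcal E_-\to Z_+\times\mathcal E$. By inclusion and projection, it differs from $\overline c$ by at most $\sup|\psi_+|$. Suppose that $\|\nabla S_+\|$ were bounded away from zero near this level. The deformation lemma [22, Lemma 2.3] would push a slightly higher sublevel set below the level, while fixing points far below it. This is impossible, since $S_+\to-\infty$ along $\mathcal E_-$ and so the class of maps is preserved.

Thus (3.2) gives $\overline c\le C+\sup|\psi_+|$. The same argument for $-S_-$, with (3.3), gives $\underline c\ge n\tau-C-\sup|\psi_-|$. For large $n$ this contradicts $\underline c\le\overline c$. □

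The next lemma gives a crossing a potential, at the price of finitely many new variables.

**Lemma 3.4.** *Let $T$ be a crossing with $|x(\tau)|\le B$, and let $C,\varepsilon>0$. There are a nondegenerate quadratic form $Q$ on some $\mathbb R^l$ and $\sigma\in C_b^\infty(\mathbb R\times\mathbb R^l)$ with the following property. If $\nabla Q(\xi)+\nabla_\xi\sigma(u,\xi)=0$ and $x=\partial_u\sigma(u,\xi)$, then $|x|\le B+1$. If also $|u|\le C$, then $(x,u)$ is within $\varepsilon$ of $T$.*

*Proof.* Take a subpath of $T$ that crosses the strip $|u|\le C+1$ and stays inside it. Approximate it by a polygon, erase loops, round the corners, and join the ends to the axis $x=0$ by graphs. We obtain a smooth embedded line $\Gamma\subset\{|x|\le B+1\}$ that equals the axis outside a compact set. Its points with $|u|\le C$ are within $\varepsilon$ of $T$. Adding a long flat bump far away, we arrange that $\int_\Gamma x\,du=0$.

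By the smooth Schoenflies theorem, a compactly supported isotopy $\Gamma_t$ joins the axis to $\Gamma$. A bump of variable height outside its support keeps $\int_{\Gamma_t}x\,du=0$ throughout. The contraction of the area form with the velocity then has a compactly supported primitive on $\Gamma_t$. Extending these primitives to the plane gives a compactly supported Hamiltonian flow that takes the axis to $\Gamma$.

Divide the flow into steps that are $C^1$-close to the identity. Each step $(u,x)\mapsto(u',x')$ is described by

$$x'=x+\partial_{u'}s(u',x),\qquad u=u'+\partial_xs(u',x),$$

with $s$ smooth and compactly supported. Say that $S$ *generates* the set $\{(u,\partial_uS):\nabla_\xi S=0\}$. If $S(u,\xi)$ generates a curve, then its image under the step is generated by

$$S(u'+v,\xi)-xv+s(u',x),$$

with auxiliary variables $(\xi,v,x)$. Starting from $S=0$, we find that $\Gamma$ is generated by a function $Q+\sigma$ of the required form. □

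**Theorem 3.5.** *Every coupling of type II is strongly solvable.*

*Proof.* Multiplying rows by $|d_i|$, we assume $d_i=\pm1$. Fix the relations and $\varepsilon>0$. The strategies constructed below lie in a bounded set independent of $\varepsilon$, so we may change $M$ by an operator of norm at most $\varepsilon$.

The essential digraph is symmetric, so the blocks between different essential components are compact. We may therefore assume that

$$DM=A+W^*\Lambda W,$$

where $W:H\to\mathbb R^k$ is bounded and $\Lambda$ is symmetric and invertible. The operator $A$ is self-adjoint and block diagonal with respect to the essential components, and it vanishes on the players with crossings. Each remaining essential component satisfies $A_{E^-E^-}\preceq0$ (first kind) or else $A_{E^+E^+}\succeq0$ (second kind).

Collect the variables of the components of the first kind as $w=(w_+,w_-)$, according to the signs of the weights. Let $f_\pm$ be the corresponding sums of costs, fix $\rho>\|A\|$, and put

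$$\mathcal L(w,q)=f_+(w_+)-f_-(w_-)+\tfrac12\langle w,Aw\rangle+\langle q,Ww\rangle,$$

$$\Theta_+(z,q)=\min_{w_+}\max_{w_-}\Big\{\mathcal L(w,q)+\tfrac\rho2\|w_+-z\|^2-\tfrac\varepsilon2\|w_-\|^2\Big\}.$$

The expression in braces is strongly convex-concave. Its saddle point $w$ is unique, bounded and Lipschitz in $(z,q)$, and the envelope formula gives $\nabla\Theta_+=(\rho(z-w_+),Ww)$. Thus $\Theta_+-\frac\rho2\|z\|^2$ has a bounded Lipschitz gradient. For these players the saddle point conditions read

$$(\nabla_z\Theta_+,-\varepsilon w_-)\in\partial f(w)+D(Aw+W^*q). \tag{3.4}$$

Define $\Theta_-$ in the same way from the components of the second kind, with the regularization $\frac\varepsilon2\|w_+\|^2-\frac\rho2\|w_--z\|^2$.

For each player with a crossing, let $B_i$ bound $|x_i(\tau)|$. Choose $C$ larger than $\|Mx\|$ whenever $|x_i|\le B_i+2$ for these players and $x_i\in\operatorname{dom}f_i$ for the others. Take $Q_i,\sigma_i$ from Lemma 3.4, and set

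$$u_i=-d_i(W^*q)_i,\qquad x_i=\partial_u\sigma_i(u_i,\xi_i).$$

Together with the two saddle points, this defines $x\in H$. After rescaling $z_\pm$, Lemma 3.3 applies to

$$\Phi=\Theta_+(z_+,q)+\Theta_-(z_-,q)-\sum_id_i\big(Q_i(\xi_i)+\sigma_i(u_i,\xi_i)\big)-\tfrac12\langle q,\Lambda^{-1}q\rangle,$$

with finite-dimensional variable $(q,\xi)$.

Take a sequence with $\nabla\Phi\to0$. The variables $(q,\xi)$ are bounded, so we may assume that they converge. Since $\nabla_q\Phi=Wx-\Lambda^{-1}q$, we have $D(Ax+W^*q)=Mx+o(1)$. By (3.4) and its analogue, the players with costs have residual $O(\varepsilon)+o(1)$.

For the other players, $u_i=-(Mx)_i+o(1)$. Lemma 3.4, applied at the limit, first bounds $x_i$, so that $|u_i|\le C$ in the limit. It then shows that $(x_i,u_i)$ is within $\varepsilon+o(1)$ of $T_i$. Moving these pairs onto $T_i$ leaves a total residual $O(\varepsilon)+o(1)$. □

## 4 Two Unsolvable Couplings

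We first construct a gradient field whose zeros can all be removed by a force along an infinitely long curve.

Let $a_\pm$ be functions with values in $[0,1]$ and disjoint supports. Call a number $\alpha$ *admissible at $x$* if

- $\alpha=0$ when $a_+(x)=a_-(x)=0$;
- $\pm\alpha\ge0$ when $a_\pm(x)>0$;
- $\pm\alpha\ge1$ when $a_\pm(x)=1$.

**Lemma 4.1.** *There are $r\in(0,1)$, an open set $\mathcal T\subset\ell_2$, a function $\theta$ on $\mathcal T$ with $\nabla\theta\in C_b^\infty$, and functions $V,a_\pm$ on $\ell_2$ with the following properties. The functions $a_\pm$ are as above. Both $a_\pm$ and $V-\frac12\|\cdot\|^2$ belong to $C_b^\infty$ and have bounded supports in $\mathcal T$. For all $x$ and all $\alpha$ admissible at $x$,*

$$\|\nabla V(x)+\alpha\nabla\theta(x)\|\ge r, \tag{4.1}$$

*where the second term is zero outside $\mathcal T$.*

*Proof.* Let $e_0,e_1,\dots$ be the standard basis. Choose a smooth even function $\phi$, supported in $[-2,2]$, with $\phi'>0$ on $(-2,0)$. Choose a smooth $\phi_0$ with $\phi_0(t)=t$ for $t\le3$ and $\phi_0(t)=0$ for $t\ge4$. Put

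$$\gamma(t)=\phi_0(t)e_0+\sum_{k\ge4}\phi(t-k)e_k .$$

Then $\gamma(t)=te_0$ for $t\le2$, the curve is bounded for $t\ge-2$, and $\gamma'\in C_b^\infty$.

For $t\le3$ consider coordinate $0$ of $\gamma$, and for $t>3$ the coordinate $k\in(t+\frac12,t+\frac32]$. This coordinate is nondecreasing on $(-\infty,t]$. Its derivative on $[t-\frac14,t]$ has a uniform positive lower bound, as does its value at $t$ when $t\ge2$. Hence, for some $c>0$,

$$\|\gamma(t)-\gamma(s)\|\ge c\min\{1,|t-s|\}\qquad(s,t\in\mathbb R),$$

$$\|\gamma(t)+\beta\gamma'(t)\|\ge c\qquad(t\ge2,\ \beta\ge0). \tag{4.2}$$

Let $\mathcal T$ be the open $6r$-neighbourhood of the curve, with $r<c/12$ small. For $x\in\mathcal T$, the parameters with $\|x-\gamma(t)\|\le6r$ lie in an interval of length at most $12r/c$, on which $\|x-\gamma(t)\|^2$ is uniformly strongly convex. So $x$ has a unique nearest parameter $t=t(x)$. Write $x=\gamma(t)+w$ and $\rho=\|w\|$. Then $w\perp\gamma'(t)$, and the implicit function theorem gives

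$$\nabla t=\frac{\gamma'}{\|\gamma'\|^2-\langle w,\gamma''\rangle}\in C_b^\infty,\qquad\nabla\big(\tfrac12\rho^2\big)=w,$$

with a positive denominator.

Choose smooth cutoffs with values in $[0,1]$ as follows:

- $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$;
- $\chi=1$ on $[0,3r]$ and $\chi=0$ on $[4r,\infty)$;
- $b_-=1$ on $[0,r]$, with support in $[0,2r)$;
- $b_+=1$ on $[3r,4r]$, with support in $(2r,5r)$.

For a large constant $\kappa\ge3$ define

$$V=\tfrac12\|x\|^2-\chi(\rho)\langle\gamma(t),w\rangle,\quad a_-=\zeta(t+2)b_-(\rho),\quad a_+=\zeta(t-1)b_+(\rho),\quad\theta=\kappa t .$$

Outside $\mathcal T$, and for $\rho\ge5r$, the field in (4.1) is $x$. Its norm is at least $5r$, because the origin lies on the curve.

For $t\le2$ the field is $w+(t+\kappa\alpha)e_0$. Either $\rho\ge r$, or admissibility gives $t+\kappa\alpha\le-1$.

For $t\ge2$ there are three remaining cases.

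- If $\rho\le r$ or $3r\le\rho\le4r$, then $|\alpha|\ge1$, and (4.1) holds for large $\kappa$.
- If $r\le\rho\le3r$, then $V=\frac12\|\gamma(t)\|^2+\frac12\rho^2$. The field is $w$ plus a multiple of $\gamma'$, so its norm is at least $r$.
- If $4r\le\rho\le5r$, the field is $\gamma+w+\beta\gamma'$ with $\beta\ge0$, and (4.2) applies. □

In particular, the field

$$F(x)=\nabla V+(a_+^2-a_-^2)\nabla\theta=x-T(x) \tag{4.3}$$

satisfies $\|F\|\ge r$, and $T\in C_b^\infty$ has bounded support. We use it to produce a steady force from a bounded potential.

**Lemma 4.2.** *Let $Q(\xi)=\langle\lambda,y\rangle$ for $\xi=(y,\lambda)\in\ell_2\times\ell_2$. For every $\eta>0$ there are $\delta>0$ and a $C_b^\infty$ function $\psi(\beta,\theta,\xi)$ on $[0,1]\times\mathbb R\times\ell_2^2$ such that:*

1. *$\psi$ vanishes for $\beta$ near $0$, and $|\partial_\beta\psi|\le\eta$;*
2. *if $\|\nabla_\xi(Q+\psi)\|\le\delta$, then $\partial_\theta\psi\ge-\eta$, and $\partial_\theta\psi\ge1-\eta$ when $\beta=1$.*

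*Proof.* Let $\omega(\lambda)$ be a smooth radial cutoff, equal to $1$ for $\|\lambda\|\le1$ and to $0$ for $\|\lambda\|\ge2$. Let $n>8/r$. For $s\in[0,1]$ and $|\Delta|\le3n$ put

$$E_0(s,\Delta,\xi)=Q(\xi)-s\,\omega(\lambda)\langle\lambda,T(x)\rangle,\qquad x=y-\Delta\lambda .$$

With $p=\nabla_yE_0=\lambda-s\omega T'(x)^*\lambda$, direct computation gives

$$\nabla_\lambda E_0+\Delta p=x+2\Delta\lambda-s\omega T(x)-s\langle\lambda,T(x)\rangle\nabla\omega, \tag{4.4}$$

$$\partial_\Delta E_0=\langle\lambda-p,\lambda\rangle .$$

Consider a point with $\|\nabla_\xi E_0\|\le n^{-2}$. There the norm of (4.4) is at most $4/n$, and we have three estimates, with constants independent of $n$.

- Always $\partial_\Delta E_0\ge-\|p\|^2/4\ge-n^{-2}$.
- If $s=1$ and $|\Delta|\le r/4$, then $\partial_\Delta E_0\ge\frac12$. Indeed $\|\lambda\|>1$, since otherwise (4.4) would give $\|F(x)\|<r$.
- If $|\Delta|\ge n$, then $|\partial_sE_0|\le C/n$. Indeed this derivative vanishes unless $x\in\operatorname{supp}T$ and $\|\lambda\|\le2$, and in that case (4.4) bounds $|\Delta|\,\|\lambda\|$.

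Choose a cutoff $\sigma(\Delta)$ with values in $[0,1]$, equal to $1$ for $|\Delta|\le n$ and to $0$ for $|\Delta|\ge2n$, with $|\sigma'|\le2/n$. Extend $E_1(s,\Delta,\xi)=E_0(s\sigma(\Delta),\Delta,\xi)$ periodically in $\Delta$, with period $6n$.

Fix a nonzero smooth bump $0\le b\le\frac12$ supported in $[-r/4,r/4]$, and extend it with the same period. Its mean is $c_1/n$ with $c_1>0$. Let $e$ be a periodic primitive of $c_1/n-b$.

Choose smooth $s_1,s_2:[0,1]\to[0,1]$ vanishing near $0$, with $s_2(1)=1$ and with $s_1=1$ wherever $s_2>0$. Set

$$E_2(\beta,\Delta,\xi)=E_1(s_1(\beta),\Delta,\xi)+s_2(\beta)e(\Delta).$$

By the three estimates, $\|\nabla_\xi E_2\|\le n^{-2}$ implies $\partial_\Delta E_2\ge s_2(\beta)c_1/n-C/n^2$. Finally define

$$Q(\xi)+\psi(\beta,\theta,\xi)=\nu^2E_2\Big(\beta,\frac{n\theta}{c_1\nu^2},\frac\xi\nu\Big).$$

Take $n$ large, then $\nu$ small, and put $\delta=\nu n^{-2}$. □

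**Theorem 4.3.** *Let $J(y_1,y_2)=(-y_2,y_1)$. There are $L>0$ and a bounded operator $K$ on $\ell_2$ such that neither of the following is solvable:*

(a) *the one-player coupling $-LI+(0\oplus J)$ on $\ell_2\times\mathbb R^2$;*

(b) *the two-player coupling $\begin{pmatrix}-LI&K\\-K^*&-LI\end{pmatrix}$ on $\ell_2\times\ell_2$.*

*Proof.* A smooth function with bounded Hessian on a convex set becomes convex after adding $\frac L2\|\cdot\|^2$ with $L$ large, and $-LI$ cancels this addition. We may therefore omit $-LI$ and use smooth nonconvex costs on bounded closed convex sets.

(a) Put $u(x)=a_+(\cos\theta,\sin\theta)+a_-(\cos\theta,-\sin\theta)$. Then $u'(x)^*Ju(x)=(a_+^2-a_-^2)\nabla\theta$. For the cost $V(x)+\frac\mu2\|y-u(x)\|^2$, the total field $G$ has components

$$G_y=\mu(y-u)+Jy,\qquad G_x=F(x)+u'(x)^*\big(J(y-u)-G_y\big).$$

Since $(\mu I+J)(y-u)=G_y-Ju$, we have $\|y-u\|\le(1+\|G_y\|)/\mu$. Hence $\inf\|G\|>0$ for large $\mu$. Moreover $\langle G(z),z\rangle\ge\|z\|^2-C(1+\|z\|)$ for $z=(x,y)$. So restricting the cost to a large ball creates no approximate solutions on its boundary.

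(b) Define

$$\Phi(x,\xi)=V(x)+Q(\xi)+\psi(a_+(x),\theta(x),\xi)+\psi(a_-(x),-\theta(x),\xi).$$

Near any point at most one of the last two terms is nonzero. If $\|\nabla_\xi\Phi\|\le\delta$, Lemma 4.2 gives $\nabla_x\Phi=\nabla V+\alpha\nabla\theta+O(\eta)$ with $\alpha$ admissible. For small $\eta$, (4.1) yields $\inf\|\nabla\Phi\|>0$. After an orthogonal change of variables,

$$\Phi=\tfrac12\|z_1\|^2-\tfrac12\|z_2\|^2+\varphi(z_1,z_2),\qquad\varphi\in C_b^\infty .$$

Let $R=\sup\|\nabla\varphi\|+2$. The first player chooses $\|z_1\|\le R$ and $\|z_2\|\le2R$, with cost $\frac12\|z_1\|^2+\varphi$. The second chooses $\|v\|\le R$ and $\|y\|\le R$, with cost $\frac12\|y\|^2-\langle v,y\rangle$. Let $K(v,y)=(0,-v)$, identifying $\ell_2^2$ with $\ell_2$. An $\varepsilon$-solution with $\varepsilon<1$ satisfies

$$z_1+\nabla_1\varphi+t_1z_1=r_1,\qquad\nabla_2\varphi-v+t_2z_2=r_2,$$

$$z_2-y+t_3v=r_3,\qquad y-v+t_4y=r_4,$$

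where $\|r_j\|\le\varepsilon$, $t_j\ge0$, and $t_j>0$ only if the corresponding constraint is active.

The first equation gives $t_1=0$. Suppose that $t_2>0$. Then $w=z_2-y-r_3=-t_3v$ satisfies $\langle w,z_2\rangle>0$. Hence $t_3>0$ and $\langle v,w\rangle=-R\|w\|$. But the second equation gives $\langle v,w\rangle\ge-(R-1)\|w\|$, a contradiction.

Thus $t_2=0$ and $\|v\|<R-1$, which gives $t_3=t_4=0$. The four equations now imply $\|\nabla\Phi\|\le4\varepsilon$. This is impossible for small $\varepsilon$. □

## 5 Obstructions

We begin with operations that preserve solvability.

**Lemma 5.1.** *Norm limits of solvable couplings on fixed spaces are solvable. If $M$ is solvable, then so are:*

(i) *$(U_a^*M_{i(a)i(b)}U_b)_{a,b}$, for any finite set of new players $a$ with owners $i(a)$ and bounded operators $U_a:H'_a\to H_{i(a)}$;*

(ii) *$DM+S$, for positive weights and any block diagonal self-adjoint $S\succeq0$;*

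(iii) *$M_{XX}-M_{XY}M_{YY}^{-1}M_{YX}$, for any partition $(X,Y)$ such that $M_{YY}$ is strongly monotone after positive weighting.*

*Proof.* The first assertion follows from the boundedness of the domains. For (ii), absorb $S$ into the costs and divide by the weights.

For (i), given costs $f_a'$, put

$$f_i(x_i)=\min\Big\{\sum_{i(a)=i}f'_a(\xi_a):\sum_{i(a)=i}U_a\xi_a=x_i\Big\}.$$

By weak compactness, $f_i$ is a cost and the minimum is attained. If $u_i\in\partial f_i(x_i)$ and $\xi$ attains the minimum, then $U_a^*u_i\in\partial f_a'(\xi_a)$. So small residuals transfer.

For (iii), give the players in $Y$ the indicators of balls so large that their product contains $x_Y^\circ=-M_{YY}^{-1}M_{YX}x_X$ for every feasible $x_X$. Their residual is $u_Y+M_{YY}(x_Y-x_Y^\circ)$, and $\langle u_i,x_i-x_i^\circ\rangle\ge0$ for $i\in Y$. Weighted strong monotonicity gives $x_Y-x_Y^\circ=O(\varepsilon)$ at an $\varepsilon$-solution. □

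We refer to (iii) as *eliminating* $Y$.

A *trace* of $M$ is a finite matrix $m_{ab}=\lim_n\langle u_a^n,Mu_b^n\rangle$, where each *node* $a$ has an owner $i(a)$ and $(u_a^n)_n$ is weakly null in $H_{i(a)}$. The direct sum of two traces is a trace, since a sufficiently fast subsequence in the second family makes the cross terms vanish. Nodes can also be rescaled, and two nodes with the same owner can be merged by adding their sequences.

If $M_{ij}$ is not compact, some trace has a node of $i$ and a node of $j$ with entry $1$. To see this, take $u_j^n$ weakly null with $\|M_{ij}u_j^n\|\to1$, and put $u_i^n=M_{ij}u_j^n$.

From now on $F=\prod F_i$ denotes a product of nonzero finite-dimensional subspaces $F_i\subset H_i$. We write $\Pi_F$ for the orthogonal projection onto $F$ and $M_F$ for the compression of $M$ to $F$.

**Lemma 5.2.** *If $M$ is solvable and $m$ is a trace, then $M_F\oplus(m\otimes I_{\ell_2})$ is solvable. Here player $i$ controls $F_i$ and one copy of $\ell_2$ for each of its nodes.*

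*Proof.* Given $\delta>0$, pass to a subsequence along which the numbers

$$|\langle u_a^n,Mu_b^n\rangle-m_{ab}|,\quad\|\Pi_FMu_a^n\|,\quad\|\Pi_FM^*u_a^n\|,\quad|\langle u_a^n,Mu_b^{n'}\rangle|,\quad|\langle u_a^n,u_b^{n'}\rangle|\qquad(n\ne n')$$

have total sum less than $\delta$. The operators $e_n\mapsto u_a^n$ are then bounded on $\ell_2$. Apply Lemma 5.1(i) to them and to the inclusions of the $F_i$, and let $\delta\to0$. □

Call a nonempty set $X$ of players *reversing* if some trace with one node for each player of $X$ has all its row sums negative. This property depends only on $M_{XX}$, and it forces all players of $X$ to be infinite-dimensional.

**Lemma 5.3.**

(a) *Suppose that $X$ induces a strongly connected subgraph of the essential digraph and is not reversing. Then $M_{XX}$ is essentially monotone after positive weighting.*

(b) *Let $X$ be a minimal reversing set and $p\in X$. There is a trace on $X$ in which, after adding positive diagonal entries, the nodes other than $p$ can be eliminated, leaving a negative number.*

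*Proof.* (a) The row sum vectors of traces on $X$ form a convex cone that misses the open negative orthant. So some nonzero $d\ge0$ is nonnegative on this cone.

Suppose that $d_i>0=d_j$ and $M_{ij}$ is not compact. Take a trace supported on $i,j$ with $m_{ij}=1$, and rescale node $j$ by $-t$. Then $d_i(m_{ii}-t)\ge0$ for all $t$, which is impossible. Strong connectivity therefore gives $d>0$, and the assertion follows.

(b) Take a trace $m$ with row sums $-s_i<0$, and add $s_j$ to $m_{jj}$ for $j\ne p$. By minimality, (a) applies to each strongly connected component of the essential digraph on $X\setminus\{p\}$. The submatrix on $X\setminus\{p\}$ is therefore block triangular, with diagonal blocks that are strongly monotone after weighting. Multiplying the weights of successive blocks by rapidly decreasing factors makes the whole submatrix strongly monotone.

The modified matrix maps the vector of ones to the vector with $-s_p$ in position $p$ and zeros elsewhere. So elimination leaves $-s_p$. □

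We say that $M$ is *reciprocal at $p$* if the $(p,p)$ block of

$$Z(R)=M(I+RM)^{-1}$$

is self-adjoint for all sufficiently small block diagonal self-adjoint operators $R$ of finite rank. By analyticity, it is then self-adjoint for all such $R$ with $\|R\|\|M\|<1$.

An *obstruction* for $M$ is one of the following.

**(O1)** A player $p$ in a minimal reversing set, such that $M$ is not reciprocal at $p$.

**(O2)** A set $E$ inducing a strongly connected subgraph of the essential digraph, with nonzero weights such that $(d_iM_{ij})_{i,j\in E}$ is self-adjoint and neither operator in (2.1) is essentially monotone.

**Lemma 5.4.** *A solvable coupling has no obstruction.*

*Proof.* Suppose that (O1) occurs. There are a small $R$ and an operator $U:\mathbb R^2\to H_p$ such that $B=U^*Z(R)U$ is not symmetric. Choose $F$ containing the ranges of $R$ and $U$. The skew part of $B$ is analytic in the block diagonal symmetric operator $R$ on $F$. So we may take $R$ positive definite on $F$, with $\|R\|\|M\|<1$.

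Apply Lemma 5.2 to the trace of Lemma 5.3(b). By Lemma 5.1(i), form one player who controls the copy of $\ell_2$ at node $p$ and, through $U$, a copy of $\mathbb R^2$. Keep the spaces $F_i$ and the other nodes as separate players. Add $R^{-1}$ on $F$ and the diagonal entries of Lemma 5.3(b), and eliminate these separate players. Since

$$M_F-M_F(R^{-1}+M_F)^{-1}M_F=M_F(I+RM_F)^{-1},$$

the one-player coupling $(-sI)\oplus B$ is solvable for some $s>0$.

Choose a $2\times2$ matrix $\Lambda$ such that the skew part of $\Lambda^TB\Lambda$ is $J$, and an isometry $\iota:\ell_2\times\mathbb R^2\to\ell_2$. Apply Lemma 5.1(i) with $(x,y)\mapsto(t\iota(x,y),\Lambda y)$ for large $t$, and then Lemma 5.1(ii). We obtain the coupling of Theorem 4.3(a), a contradiction.

Suppose that (O2) occurs, and normalize $d_i=\pm1$. The self-adjoint operator $M_{E^+E^+}$ has a point $-t<0$ in its essential spectrum. Take weakly null unit vectors $x^n$ with $(M_{E^+E^+}+tI)x^n\to0$, and assume that each $\|x_i^n\|$ converges. The players with positive limits form a reversing set. So some $p\in E^+$ lies in a minimal reversing set, and likewise some $q\in E^-$.

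Join $p$ to $q$ by a path in the essential digraph on $E$. For each arc take a trace with a nonzero off-diagonal entry. Form their direct sum and merge consecutive nodes. The result is a tridiagonal trace $m$ with nonzero superdiagonal, such that $d_{i(a)}m_{ab}$ is symmetric. Add large numbers to its interior diagonal entries and eliminate the interior nodes. This leaves a $2\times2$ matrix $B$ with $B_{qp}=-B_{pq}$. Up to sign, $B_{pq}$ is the product of the superdiagonal divided by the interior determinant, so it is nonzero.

Apply Lemma 5.2 to the direct sum of this trace and the traces of Lemma 5.3(b) at $p$ and $q$. After elimination, we obtain a solvable two-player coupling

$$\big((-s_p)\oplus(-s_q)\oplus B\big)\otimes I,$$

in which each player controls one negative node and one node of $B$. Apply Lemma 5.1(i) with $x\mapsto(tx,x)$ and $y\mapsto(ty,Ky/B_{pq})$ for large $t$, and then Lemma 5.1(ii). We obtain the coupling of Theorem 4.3(b), again a contradiction. □

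**Lemma 5.5.** *If a component of $M$, or a piece of a scalar cut of $M$, has an obstruction, then so has $M$.*

*Proof.* Minimal reversing sets and the sets in (O2) contain no one-dimensional players, and they are determined by their own blocks. So it suffices to show that reciprocity at $p$ passes from $M$ to the component or piece containing $p$. For a component, take $R=0$ outside it.

For the piece $M^X$, solve the $Y$-rows of $x+RMx=v$ with $v\in H_p$. This gives $\langle b',x_Y\rangle=-r(R_Y)\langle a',x_X\rangle$, where

$$r(R_Y)=\langle b',(I+R_YM_{YY})^{-1}R_Yb\rangle .$$

Hence $Z(R)_{pp}$ equals the corresponding block for $M^X$, evaluated at $R_X\oplus r(R_Y)$. By analyticity in the last variable, it remains to show that $r$ is not identically zero near the origin.

By irreducibility, there is a path $j_1\to\dots\to j_l$ in $Y$ with $b'_{j_1}\neq0$ and $b_{j_l}\ne0$. Take a shortest one. A self-adjoint operator of rank at most two can send any nonzero vector to any prescribed vector. So we can choose $R_Y$, supported on the path, with

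$$\langle b'_{j_1},R_{j_1}M_{j_1j_2}R_{j_2}\cdots R_{j_l}b_{j_l}\rangle\ne0 .$$

By minimality of the path, this number is, up to sign, the coefficient of $t^l$ in $r(tR_Y)$. □

The last lemma turns reciprocity at one player into a potential for all players. We use the following result.

**Loewy's theorem** [16]. *Let $A$ be an irreducible real matrix of order at least $4$. Suppose that, for every partition of the indices into sets $\alpha,\beta$ with at least two elements each, $A_{\alpha\beta}$ or $A_{\beta\alpha}$ has rank at least $2$. If $B$ has the same corresponding principal minors as $A$, then $B$ or $B^T$ is diagonally similar to $A$.*

**Lemma 5.6.** *Let $M$ be irreducible with no scalar cut. If $M$ is reciprocal at $p$ and $\dim H_p\ge2$, then $DM$ is self-adjoint for some nonzero weights.*

*Proof.* Taking $R=0$ shows that $M_{pp}$ is self-adjoint, so assume $N\ge2$. There are finitely many blocks and partitions, so the hypotheses pass to $M_F$ for all sufficiently large $F$. By irreducibility, weights for $M_F$ with $d_p=1$ are unique, and hence independent of $F$. We may thus assume that $H_i=\mathbb R^{n_i}$.

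Choose a skew operator $\Sigma$ on $H_p$ such that the form $B(v,w)=\langle v,(M_{pp}+\Sigma)w\rangle$ has rank at least $2$ and

$$B(u,v)B(v,w)B(w,u)\not\equiv B(v,u)B(w,v)B(u,w). \tag{5.1}$$

A large multiple of any nonzero skew operator will do. Put $M^\pm=M\pm\Sigma$.

In each $H_i$ choose $n_i^2$ vectors $v_a$, with all coordinates algebraically independent over the field generated by the entries of $M^\pm$. Any $n_i$ of them form a basis, and the matrices $v_av_a^T$ span the symmetric matrices on $H_i$. Define

$$A^\pm_{ab}=\langle v_a,M^\pm v_b\rangle .$$

An entry of $A^+$ is nonzero exactly when the corresponding block of $M^+$ is nonzero. So $A^+$ is irreducible, and its order is at least $4$.

*Principal minors.* For small numbers $r_a$, put $R=\sum r_av_av_a^T$ and

$$G=(I+RM)^{-1}R=R-RZ(R)R .$$

By reciprocity, $G_{pp}$ is symmetric. Moreover,

$$\det(I+\operatorname{diag}(r)A^\pm)=\det(I+RM^\pm)=\det(I+RM)\det(I\pm G_{pp}\Sigma).$$

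Transposition shows that the last factor does not depend on the sign. Comparing coefficients, $A^+$ and $A^-$ have the same principal minors.

*The rank condition.* Suppose that a partition $(\alpha,\beta)$ violates Loewy's hypothesis for $A^+$. Since $n_i^2\ge2n_i-1$, each $H_i$ is spanned by its vectors in $\alpha$ or by its vectors in $\beta$. Let $X$ be the set of players spanned by $\alpha$, and $Y$ its complement. We may assume that $p\in X$. Both $M_{XY}$ and $M_{YX}$ have rank at most one. As there is no scalar cut, $\dim H_Y\le1$.

Take distinct $a,b\in\beta$, where $b$ is the index belonging to $Y$ if $Y\ne\emptyset$. Let $P=\{i(a),i(b)\}$ be the set of their owners, so that $\dim H_P\ge2$. The $H_X$-components of $M^+v_a$ and $M^+v_b$ are linearly dependent. By genericity, the same holds for all vectors of $H_{i(a)}$ and $H_{i(b)}$.

Irreducibility gives $M^+_{X,i(b)}\neq0$, and also $M^+_{X,i(a)}\ne0$ when $Y=\emptyset$. In either case $M^+_{XP}$ has rank one, and in the same way so has $M^+_{PX}$. Since $M_{pp}^+$ has rank at least $2$, we get $p\notin P$. The complement of $P$ lies in $X$ and contains $p$. So $P$ defines a scalar cut, a contradiction.

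*The weights.* Loewy's theorem now gives nonzero numbers $\delta_a$ such that either $\delta_aA^+_{ab}=\delta_bA^-_{ab}$ for all $a,b$, or

$$\delta_aA^+_{ab}=\delta_bA^-_{ba}\quad\text{for all }a,b. \tag{5.2}$$

On the indices of $p$ we have $A^-_{ab}=A^+_{ba}$. Multiplying around a triangle, the first alternative contradicts (5.1). So (5.2) holds, and $\delta$ is constant on the indices of $p$.

Let $i\ne p$ with $n_i\ge2$. For each index $b$ of another player, define linear forms on $H_i$ by

$$\ell_b(v)=\langle v,Mv_b\rangle,\qquad\ell_b'(v)=\delta_b\langle v_b,Mv\rangle .$$

By (5.2), $\delta_a\ell_b(v_a)=\ell_b'(v_a)$ for the indices $a$ of $i$. Hence the quadratic forms $\ell_b\ell_c'$ and $\ell_c\ell_b'$ agree at these $v_a$, and therefore everywhere.

Fix $b$ with $\ell_b\ne0$. If $\ell_b'$ were not a multiple of $\ell_b$, unique factorization would make every $\ell_c$ a multiple of $\ell_b$ and every $\ell_c'$ a multiple of $\ell_b'$. Then $\{i\}$ would define a scalar cut. So $\ell_b'$ is a multiple of $\ell_b$. As $\ell_b(v_a)\ne0$, it follows that $\delta$ is constant on the indices of $i$.

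Thus $\delta_a=d_{i(a)}$ for some nonzero weights. Now (5.2) says that $D(M+\Sigma)=(D(M-\Sigma))^T$, so $DM$ is symmetric. □

## 6 Characterization

Let $P_f=(I+\partial f)^{-1}$. Evaluating it means solving one proximal subproblem for each player. Let $\Pi_i$ be the projection of $H$ onto $H_i$. Starting from $\mathcal Z_0=\{0\}$, define the increasing finite sets

$$\mathcal Z_{k+1}=\{P_fz,\ Mz,\ \Pi_iz,\ z/2,\ z-z' : z,z'\in\mathcal Z_k,\ 1\le i\le N\}.$$

Put $e_f(z)=z-P_fz+MP_fz$. If $\|e_f(z)\|\le\varepsilon$, then $P_fz$ is an $\varepsilon$-solution.

**Theorem 6.1.** *For every bounded linear coupling $M$ of finitely many real Hilbert spaces, the following are equivalent.*

(a) *$M$ is solvable.*

(b) *Every run of the Splitting Test accepts $M$.*

(c) *Some run of the Splitting Test accepts $M$.*

(d) *For every $\varepsilon>0$ there is $k=k(M,\varepsilon)$ such that, for all costs with domains in the unit balls, some $z\in\mathcal Z_k$ satisfies $\|e_f(z)\|\le\varepsilon$.*

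*Proof.* (a)⇒(b). By Lemmas 5.4 and 5.5, no coupling in the final list has an obstruction. Suppose that one of them is not of type I. By Lemma 5.3(a) it has a reversing set, and hence a minimal one. It is reciprocal at the players of that set, since (O1) does not occur. Lemma 5.6 gives weights that make it self-adjoint. Since (O2) does not occur, it is of type II.

(b)⇒(c) follows from Remark 1.

(c)⇒(a). By Lemma 3.1, Theorem 3.5 and repeated use of Lemma 3.2, each component is solvable. Treat the components in triangular order. The strategies already chosen add only linear terms to the costs of the next component.

(d)⇒(a) follows by rescaling the costs.

(c)⇒(d). Suppose that (d) fails for some $\varepsilon$, and for each $k$ choose costs $f^k$ for which $\mathcal Z_k$ fails. Fix a free ultrafilter on the positive integers. Let $\hat M$ be the ultrapower of $M$, and let $\hat P$ be the ultraproduct of the nonexpansive maps $P_{f^k}$.

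Ultrapowers preserve finite dimensions and ranks, compactness and noncompactness, monotonicity and adjoints. So $\hat M$ satisfies (c) and is solvable.

Form the sets $\mathcal Z_l$ with $\hat M$ and $\hat P$. The closure of their union is a product $\prod E_i$ of closed subspaces, invariant under both maps. The relation

$$\{(\hat P_iz,\ z-\hat P_iz):z\in E_i\}$$

is cyclically monotone, and it is maximal monotone by Minty's theorem. By Rockafellar's theorem it is the subdifferential of a cost on $E_i$.

Lemma 5.1(i) shows that the restriction of $\hat M$ to $\prod E_i$ is solvable. By continuity, some $z$ in some $\mathcal Z_l$ therefore satisfies $\|z-\hat Pz+\hat M\hat Pz\|<\varepsilon$. The same finite expression, evaluated with $f^k$, has residual less than $\varepsilon$ for infinitely many $k$. For $k\ge l$ this is a contradiction. □

Type I alone governs the problem in which the blocks carry arbitrary monotone operators.

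**Corollary 6.2.** *The following are equivalent:*

1. *$M$ is of type I;*
2. *$M+K$ is solvable for every operator $K$ of finite rank;*
3. *$\varepsilon$-solutions exist for all $\varepsilon>0$ when the $\partial f_i$ are replaced by arbitrary maximal monotone operators with bounded domains.*

*Proof.* Type I is preserved by compact perturbations, and the proof of Lemma 3.1 uses only maximal monotonicity and bounded domains. So (1) implies (2) and (3).

If (1) fails, take $p$ in a minimal reversing set. Choose a skew operator $K$ of finite rank on $H_p$ such that $M_{pp}+K$ is not self-adjoint. Then $M+K$ has the obstruction (O1), so (2) fails. Since $\partial f_p+K$ is maximal monotone, (3) fails as well. □

We illustrate the test on convex games (1.2). All blocks that are not mentioned are zero.

**Example 1:** Let $N=2$, $M_{12}=G$ and $M_{21}=C$. If $G$ or $C$ is compact, $M$ is of type I. Otherwise $M$ has one essential component and no scalar cut. The form $\langle x,(\alpha G+\beta C^*)y\rangle$ changes sign with $y$, so essential monotonicity forces $\alpha G+\beta C^*$ to be compact. Therefore $M$ is solvable if and only if

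- $\alpha G+\beta C^*$ is compact for some $\alpha,\beta\ge0$, not both zero, or
- $G=cC^*$ for some $c>0$.

Zero-sum games thus tolerate every compact perturbation. By contrast, the identical-interest coupling $G=C=I$ on $\ell_2$ becomes unsolvable after any nonzero rank-one change of $C$.

**Example 2:** Take four copies of $\ell_2$, with $M_{12}=M_{21}=M_{34}=M_{43}=I$, $M_{23}=K$ and $M_{32}=-K^*$. Use the weights $(1,1,-1,-1)$. If $K$ is compact, $M$ is of type II. Otherwise (O2) occurs. So this two-team game is solvable exactly when $K$ is compact.

**Example 3:** Take players $1,2,3$ and partners $1',2',3'$, all with space $\ell_2$, and let $M_{ii'}=M_{i'i}=I$. For nonzero $e,e'\in\ell_2$, join the three pairs in a directed cycle by

$$M_{i,i+1}x=\langle e',x\rangle e\qquad(i\bmod3).$$

This coupling is irreducible and is of neither type. Splitting off the three pairs leaves a coupling of three scalar players, which is of type I. Each of the other three pieces has no scalar cut and is not of type I. It is of type II exactly when $e$ and $e'$ are parallel. Hence the game is solvable if and only if $e$ and $e'$ are parallel.

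## 7 Conclusions

We have characterized the bounded linear couplings for which weakly coupled VIs with convex costs and bounded domains always have approximate solutions, for any finite number of players in any real Hilbert spaces. They are built from monotone and signed potential pieces by triangular composition and by gluing along scalar cuts. For these couplings, a number of proximal evaluations depending only on the coupling, the accuracy and the size of the domains suffices. For every other coupling, some costs admit no $\varepsilon$-solution for small $\varepsilon$, so no method can succeed.

Theorem 6.1(d) comes from a compactness argument and does not give a practical algorithm. It remains to determine how $k(M,\varepsilon)$ grows, and to find efficient decomposition methods for the couplings of Examples 2 and 3. Nonlinear couplings and unbounded domains are not covered by our results.
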